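# The Price of a Fixed Partition in Column-Based Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurate divide-and-combine column selection can be. A matrix is split into $t$ blocks of $l>k$ columns, each block forwards at most $k$ unweighted columns and nothing else, and at most $r\ge k$ of these are output. For a fixed partition with $t\ge2r$, we prove that the optimal expected ratio of the squared Frobenius error to that of the best rank-$k$ approximation is $\Theta\big(k+k(l-k+1)/(r-k+1)\big)$. We then show that the fixed partition is the obstacle. After one random shuffle of the columns, a scheme with the same communication has ratio $1+O(k/r)$ with probability $9/10$, provided that $8k\le r\le kt$ and $t/k$ exceeds an absolute constant. No coherence assumption is needed, and even a centralized algorithm cannot improve the order $k/r$ on large matrices.

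## 1 Introduction

A column-based approximation describes an $m\times n$ data matrix through a few of its own columns. We measure its quality by the *ratio* of its squared Frobenius error to that of the best rank-$k$ approximation. When the whole matrix is available, $r\ge2k$ columns give ratio $1+O(k/r)$, and this order is optimal [Boutsidis *et al.*, 2011; Guruswami and Sinop, 2012].

For matrices too large for one machine, Pi *et al.* [2013] proposed a divide-and-combine method. It cuts the matrix into $t$ blocks of $l$ columns, takes $k$ columns from each block by an interpolative decomposition (ID), and selects $r$ columns from their union. With the best base algorithms, the square of their error factor has order $klr/(r-k+1)$. They emphasize that, unlike Mackey *et al.* [2011], they need neither a random partition nor incoherence.

We determine how far this bound can be improved. For a fixed partition with $t\ge 2r$, every scheme of this form, randomized or not, has expected ratio
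$$\Omega\Big(k+\frac{k(l-k+1)}{r-k+1}\Big)$$
on some matrix, and a randomized scheme attains this order (Theorems 1 and 2). Thus the dependence on the block size cannot be removed.

A random partition changes the answer. We give a one-round scheme in which each block still forwards at most $k$ unweighted columns. For $8k\le r\le kt$, its ratio exceeds $1+\varepsilon$ with probability $O(k/(\varepsilon r)+k/t)$ on every matrix (Theorem 3). For example, take $r=8k$, $l\ge2k$, and $t$ at least a large constant times $k$. The best ratio attainable with probability $9/10$ is then $\Theta(l)$ without the shuffle and $O(1)$ with it. The selection rules must change as well: we exhibit a matrix on which the original method remains inaccurate after shuffling.

Section 2 collects the sampling tools, and Section 3 describes the model and the schemes. Section 4 proves the bounds. Section 5 gives the example for the original method, and Section 6 concludes.

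## 2 Preliminaries

Let $M\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and best rank-$h$ approximation $M_h$. Put $\tau_h(M)=\|M-M_h\|_F^2$ and $\tau=\tau_k(M)$. Let $V_h\in\mathbb R^{n\times h}$ hold the top $h$ right singular vectors, and let $A_h=MV_h$. For a column submatrix $C$, put $Q_C=I-CC^+$, and let $\Pi_{C,k}(M)$ be the best rank-$k$ approximation of $M$ in the column space of $C$. When $\tau>0$, the ratio is
$$\rho=\frac{\|M-\Pi_{C,k}(M)\|_F^2}{\tau}\le\frac{\|M-CC^+M_k\|_F^2}{\tau}=1+\frac{\|Q_CA_k\|_F^2}{\tau}.\tag{1}$$
Our lower bounds hold even for the smaller quantity $\|Q_CM\|_F^2/\tau$. The symbol $\lesssim$ hides an absolute constant, and $\preceq$ is the semidefinite order.

We use two base algorithms. The computations in this section are standard, and we include them in the form needed later.

### 2.1 Volume Sampling

An *$r$-volume sample* of $B$ is a set $S$ of $r$ columns drawn with probability proportional to $\det(B_S^\top B_S)$ [Deshpande *et al.*, 2006]. If $\operatorname{rank}B<r$, we replace $r$ by $\operatorname{rank}B$. The events $\{j\in S\}$ are pairwise negatively correlated [Borcea *et al.*, 2009; Anari *et al.*, 2016].

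Let $s_r$ denote the $r$-th elementary symmetric polynomial. For $\alpha_1\ge\alpha_2\ge\cdots\ge0$ and $0\le h\le r$,
$$s_{r+1}(\alpha)\le \frac{s_r(\alpha)}{r+1-h}\sum_{i>h}\alpha_i .\tag{2}$$
This is Lemma 3.1 of Guruswami and Sinop [2012]; the case $h=0$ is immediate.

Let $(\alpha_i,\varphi_i)$ be the eigenpairs of $BB^\top$, and let $\alpha_{-i}$ omit $\alpha_i$. Applying Cauchy–Binet to $[B,y]$ gives
$$\sum_{|S|=r}\det(B_S^\top B_S)\,\|Q_{B_S}y\|^2=\sum_i s_r(\alpha_{-i})(\varphi_i^\top y)^2.\tag{3}$$

**Lemma 1.** *If $C$ is an $r$-volume sample of $B$ and $r\ge k$, then every fixed $X$ satisfies*
$$\mathbb E\|Q_CBX\|_F^2\le\frac{\tau_k(B)}{r-k+1}\|X\|_F^2 .$$

*Proof.* The left side vanishes if $\operatorname{rank}B\le r$. Otherwise, put $y=Bx$ in (3) and use $\alpha_is_r(\alpha_{-i})\le s_{r+1}(\alpha)$. This gives $\mathbb E\|Q_CBx\|^2\le\|x\|^2s_{r+1}(\alpha)/s_r(\alpha)$. Now apply (2). □

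### 2.2 Projection Sampling

Let $H\in\mathbb R^{l\times k}$ hold orthonormal top-$k$ right singular vectors of a block, and let $K=HH^\top$. A *projection sample* is a $k$-set $S$ drawn with probability $\det(H_{(S,:)})^2$. This is the determinantal point process (DPP) with kernel $K$ [Belhadji *et al.*, 2020]. It acts as a randomized ID of the truncated block [Epperly, 2025].

**Lemma 2.** *Let $S$ be a projection sample.*

*(a) For a fixed $X$, let $\widetilde X$ be the matrix with rows supported on $S$ and $H^\top\widetilde X=H^\top X$. Then $\mathbb E\|\widetilde X\|_F^2\le(l-k+1)\|X\|_F^2$. If $NK=0$, then $\mathbb E N\widetilde X=0$ and $\mathbb E\|N\widetilde X\|_F^2\le\|N\|_F^2\|X\|_F^2$.*

*(b) Suppose $FK=F$ and $\beta>0$. There is a random matrix $\Psi$, with rows supported on $S$, such that $P=F\Psi$ is an orthogonal projector and*
$$\mathbb E(I-P)=(I+\beta FF^\top)^{-1},\qquad \mathbb E\Psi\Psi^\top\preceq\beta I.$$

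Part (a) follows Dereziński and Warmuth [2018]. The DPP identities behind (b) appear in Dereziński *et al.* [2020] and Mutný *et al.* [2020].

*Proof.* (a) Take one column $x$, and rotate $H$ so that $H^\top x=\gamma e_1$, where $|\gamma|\le\|x\|$. For $z\perp\operatorname{range}H$, let $H'$ be $H$ with its first column replaced by $z$. Cramer's rule gives $z^\top\tilde x=\gamma\det H'_{(S,:)}/\det H_{(S,:)}$. By Cauchy–Binet, this has mean $\gamma\det(H^\top H')=0$ and second moment at most $\gamma^2\|z\|^2$. Apply this to the rows of $N$ and to an orthonormal basis of $\ker K$.

(b) Let $L=\beta F^\top F$, and draw $S'$ with probability $\det(L_{S'})/\det(I+L)$, where $L_{S'}$ is the principal submatrix. This is the DPP with kernel $L(I+L)^{-1}\preceq K$. If the kernels of two DPPs are ordered, their samples can be coupled to be nested [Lyons, 2014, Theorem 2.9]. We may therefore assume $S'\subseteq S$.

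Let $\Psi$ equal $(F_{(:,S')})^+$ on the rows $S'$ and zero elsewhere. Expanding determinants into principal minors gives
$$\mathbb E\,y^\top(I-P)y=\frac{\det(I+\beta FF^\top+yy^\top)}{\det(I+\beta FF^\top)}-1=y^\top(I+\beta FF^\top)^{-1}y,$$
$$\mathbb E\|\Psi^\top z\|^2=\beta\,\mathbb E\,z_{S'}^\top L_{S'}^{-1}z_{S'}\le\beta\Big(\frac{\det(I+L+zz^\top)}{\det(I+L)}-1\Big)\le\beta\|z\|^2.\qquad\square$$

## 3 Methodology

We first define the model and our schemes, and then discuss their cost and the earlier literature.

### 3.1 Framework

Throughout, $n=tl$, $l>k$, $r\ge k$, and $M=[M^{(1)},\dots,M^{(t)}]$. In a *scheme*, block $i$ sees only $M^{(i)}$. It forwards at most $k$ of its columns, unscaled and in their original order. The ensemble stage sees these $t$ submatrices, without weights or column indices. It outputs a matrix $C$ of at most $r$ columns from their union $B$. The rules may differ between blocks, share randomness, and take unlimited time.

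A scheme is *exact* if $Q_CM=0$ almost surely whenever $\operatorname{rank}M\le k$. Any relative-error bound in expectation implies exactness. The method of Pi *et al.* [2013], without its optional adaptive sampling round, is an exact scheme.

Our *fixed scheme* takes a projection sample from each block and outputs an $r$-volume sample of $B$.

Our *shuffled scheme* is defined for $8k\le r\le kt$. Put $b=\lfloor r/(2k)\rfloor-3$, so that $r/(10k)\le b\le t/2-3$.

**Divide** Permute the columns uniformly at random and cut them into $t$ blocks.

**Selection** Blocks $1,\dots,5$, called *pilots*, forward projection samples. Every other block forwards a $k$-volume sample. The blocks sample independently.

**Ensemble** *Retain* all columns forwarded by blocks $1,\dots,b+5$. Output them together with a $(b+1)k$-volume sample of $B$.

The output has at most $(2b+6)k\le r$ columns. Both schemes are exact, because each sampling step returns a spanning set when its input has rank at most $k$.

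The two parts of the ensemble stage serve different columns. A column of high leverage is likely to reach $B$, so it needs no weight there. Columns of low leverage lose their multiplicity in $B$, but the shuffle spreads them evenly, so a few retained blocks can represent them.

### 3.2 Running Time Analysis

Both samplers need one SVD followed by a polynomial-time sampling step [Kulesza and Taskar, 2011]. If $T_S(m,l)$ bounds their cost on an $m\times l$ matrix, the selection and ensemble stages take parallel time $T_S(m,l)+T_S(m,kt)$. With $t\approx\sqrt{n/k}$, each machine holds $O(\sqrt{nk})$ columns, as in the original method. For this $t$, the requirement that $t/k$ be large says that $n/k^3$ is large.

### 3.3 Related Work

Weights and additional rounds allow arbitrary partitions. The sketches of Cohen *et al.* [2015a] compose over any partition and use $O(k/\varepsilon^2)$ reweighted columns per block. Ridge leverage sampling selects $O(k\log k+k/\varepsilon)$ columns, using scores relative to the whole matrix [Cohen *et al.*, 2017]. Boutsidis *et al.* [2016] select $O(k/\varepsilon)$ columns in several rounds. Farahat *et al.* [2013] noted informally that a local selection cannot judge global relevance.

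The closest work is that of Altschuler *et al.* [2016], who brought the random-partition idea of Mirrokni and Zadimoghaddam [2015] to column selection. They approximate the captured mass $\|CC^+M\|_F^2$ within a factor depending on the conditioning of the optimal columns, and each machine needs a sketch of the whole matrix. This gives no relative bound on the residual. Their lower bound for fixed partitions also concerns captured mass. We know of no earlier one-round $(1+\varepsilon)$ guarantee with only $k$ columns per block.

Our Lemma 3 is a volume-sampling analogue of the observation that uniform samples give useful overestimates of leverage scores [Cohen *et al.*, 2015b].

## 4 Theoretical Analysis

We first settle fixed partitions, then analyze the shuffled scheme, and finally compare the two.

### 4.1 Main Results for Fixed Partitions

**Theorem 1.** *Let $t\ge2r$ and $m\ge3r$. For every exact scheme on a fixed partition, there is a matrix $M$ on which, with probability at least $1/5$,*
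$$\rho\ge\max\Big\{\frac{k+1}{2},\ \frac{k(l-k+1)}{108\,(r-k+1)}\Big\}.$$

*Proof.* For orthonormal $e_0,\dots,e_c$, call the $c+1$ vectors
$$e_1,\ \dots,\ e_c,\ \ e_0-(e_1+\dots+e_c)$$
a *$c$-cycle*. Each has squared distance at least $1/2$ from the span of the others, and their sum is a unit vector. Suppose the $j$-th vector is repeated $w_j\ge1$ times. Giving each copy the coefficient $1/w_j$ produces a vector in the row space of the resulting matrix. Testing on this vector shows that
$$\sigma_{c+1}^2\le\Big(\sum_j1/w_j\Big)^{-1}.\tag{4}$$

For the first bound, put a $k$-cycle in one block and zeros everywhere else. One of its vectors is not forwarded, so the squared error is at least $1/2$, while $\tau\le1/(k+1)$. This is a variant of the example of Deshpande *et al.* [2006].

For the second bound, put $L=l-k+1$ and $q=r-k+1$. Reserve orthonormal vectors $f_1,\dots,f_{k-1}$, orthogonal to all other vectors below, and let $\delta>0$ be small. For $a\ne0$ and $w\in\{1,L\}$, consider the block
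$$[\,\underbrace{a,\dots,a}_{w},\ \underbrace{0,\dots,0}_{L-w},\ \delta f_1,\dots,\delta f_{k-1}\,].$$
It has rank $k$ and could be the only nonzero block of the input. Exactness therefore forces it to forward $[a,\delta f_1,\dots,\delta f_{k-1}]$ almost surely, whatever $w$ is.

We use one such block for each vector $a$ in a list, and make the remaining blocks zero. Call $a$ *repeated* if $w=L$. If the repeated vectors are chosen at random, the set of list vectors omitted from $C$ is independent of that choice.

*Case $q\le k/2$.* Write $k$ as a sum of $2q$ integers $c\ge\lfloor k/(2q)\rfloor$. Let the list consist of the corresponding cycles, placed in orthogonal subspaces. It has $k+2q\le2r$ vectors.

In each cycle, repeat a uniformly random set of $\lfloor(c+1)/2\rfloor$ vectors. Each vector is repeated with probability at least $1/3$, and each cycle has at least $k/(4q)$ unrepeated vectors. Approximating each $c$-cycle with rank $c$ and using (4), we get
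$$\tau\le 2q\cdot\frac{4q}{k}+tk\delta^2\le\frac{9q^2}{k}.$$
At least $k+2q-r>q$ list vectors are omitted. Among the first $q$ of them, the number repeated has mean at least $q/3$, so it is at least $q/6$ with probability at least $1/5$. Each contributes at least $L/2$ to the squared error. Hence $\rho\ge kL/(108q)$ with that probability.

*Case $q>k/2$.* Here $r<3q$. Let the list be $2r$ orthonormal vectors, and repeat a uniformly random $k$ of them. Then $\tau\le2r-k+tk\delta^2\le2r$. The number of omitted repeated vectors is at most $k$ and has mean at least $k/2$. With probability at least $1/3$ it is at least $k/4$, and then $\rho\ge kL/(8r)\ge kL/(24q)$.

In either case, averaging gives a fixed choice of repeated vectors with the stated probability. At most $3r$ dimensions are used. □

**Theorem 2.** *For every matrix of rank greater than $k$ and every partition, the fixed scheme satisfies*
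$$\mathbb E\rho\le2k+3+\frac{2k(l-k+1)}{r-k+1}.$$

*Proof.* Let $X^{(i)}$ be the rows of $V_k$ belonging to block $i$. Form $\widetilde X^{(i)}$ as in Lemma 2(a), and stack these into $\widetilde X$. Put $N^{(i)}=M^{(i)}(I-K^{(i)})$, so that $\sum_i\|N^{(i)}\|_F^2=\sum_i\tau_k(M^{(i)})\le\tau$. Then
$$A_k-M\widetilde X=[N^{(1)},\dots,N^{(t)}]V_k-\sum_iN^{(i)}\widetilde X^{(i)}.$$
The terms in the last sum are independent and centered. Lemma 2(a) gives $\mathbb E\|A_k-M\widetilde X\|_F^2\le\tau+k\tau$ and $\mathbb E\|\widetilde X\|_F^2\le k(l-k+1)$.

The matrix $\widetilde X$ is supported on the forwarded columns, and $\tau_k(B)\le\tau$. By Lemma 1, $\mathbb E\|Q_CM\widetilde X\|_F^2\le\tau k(l-k+1)/(r-k+1)$. Now use (1) and the triangle inequality. □

### 4.2 Theoretical Analysis for Random Partitions

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. If $8k\le r\le kt$, then for every matrix of rank greater than $k$ and every $\varepsilon>0$, the shuffled scheme satisfies*
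$$\Pr[\rho>1+\varepsilon]\le c_0\Big(\frac{k}{\varepsilon r}+\frac kt\Big).$$

The proof defines a cost for expressing a matrix through the forwarded columns, and shows that $A_k$ has expected cost $O(\tau/b)$. We may assume $t\ge20$ by taking $c_0\ge20$.

**Groups.** For the analysis only, arrange the blocks in six fixed groups. For $g=1,\dots,5$, group $g$ has $t_g=\lfloor t/10\rfloor$ blocks and contains pilot $g$. Group $0$ has the other $t_0\ge t/2$ blocks, including blocks $6,\dots,b+5$. Thus $t_g\ge\max\{2,t/20\}$ for all $g$.

Let $\mathcal F$ record the group of every column, and write $\mathbb E_{\mathcal F}$ for conditional expectation. Given $\mathcal F$, the groups are partitioned and sampled independently. An object *depends only on* certain groups if it is a function of $\mathcal F$ and the randomness inside those groups.

If $\xi$ is the indicator vector of a uniformly random subset containing a fixed fraction $\theta>0$ of a finite set, then
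$$\operatorname{Cov}(\xi)\preceq\min\{\theta,1-\theta\}I.\tag{5}$$

**Scores.** Let $d$ be the largest integer in $\{1,\dots,k\}$ with $d\sigma_{k-d+1}^2\le\tau$, or $d=0$ if there is none. Put
$$h=k-d,\quad V=V_h,\quad A=A_h,\quad Z=M-AV^\top,\quad\lambda=\frac{\|Z\|_F^2}{\max\{d,1\}}.$$
Then $\tau\le\|Z\|_F^2\le2\tau$. If $h\ge1$, maximality gives $\sigma_h^2>\tau/(d+1)\ge\lambda/4$. If $d\ge1$, then $\sigma_{h+1}^2\le\lambda$.

Let $V_{ji}$ be entry $j$ of the $i$-th right singular vector, and define
$$\pi_j=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda}V_{ji}^2 .$$
The sum runs over all $i$ if $d\ge1$, and over $i\le k$ if $d=0$. Write $m_j,z_j$ for the columns of $M,Z$, and $v_j^\top,\bar v_j^\top$ for the rows of $V,V_k$. Indices with $\pi_j=0$ have $\bar v_j=0$ and are omitted from sums that divide by $\pi_j$. We have
$$\pi_j\le1,\qquad\|v_j\|^2\le5\pi_j,\qquad\sum_j\frac{\|z_j\|^2\|\bar v_j\|^2}{\pi_j}\le14\tau.\tag{6}$$
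For the last bound, the first $h$ coordinates of the $\bar v_j$ contribute at most $5\|Z\|_F^2$. If $d\ge1$, then $\|z_j\|^2\le2\lambda\pi_j$, so the other coordinates contribute at most $2\lambda d=2\|Z\|_F^2$.

**Lemma 3.** *Suppose $\pi_j>0$. Condition on $\mathcal F$ and on column $j$ lying in a specified non-pilot block of group $g$. Let $p_j$ be its selection probability given the contents of that block. Then $p_j>0$ and $\mathbb E[1/p_j-1]\le1/(t_g\pi_j)$.*

*Proof.* Let $u_i$ be the left singular vectors of $M$. Put $y=\sum_i\sigma_iV_{ji}u_i/(\sigma_i^2+\lambda)$, with the same range of $i$ as in $\pi_j$. Then
$$m_j^\top y=\pi_j=\|M^\top y\|^2+\lambda\|y\|^2.$$
Let $M'$ consist of the other columns in the block, and let $Z'$ be the corresponding columns of $Z$. We claim that
$$\Big(\frac1{p_j}-1\Big)(m_j^\top y)^2\le\|M'^\top y\|^2+\frac{\|Z'\|_F^2}{\max\{d,1\}}\|y\|^2.\tag{7}$$
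Each other column lies in the block with probability at most $1/t_g$. The right side therefore has expectation at most $\pi_j/t_g$, and the lemma follows from (7).

If the block has rank at most $k$, then $p_j$ is the squared length of the projection of $e_j$ onto its row space. Hence $p_j\ge(m_j^\top y)^2/((m_j^\top y)^2+\|M'^\top y\|^2)$, which gives (7).

Otherwise $\operatorname{rank}M'\ge k$. Let $(\alpha_i,\varphi_i)$ be the eigenpairs of $M'M'^\top$, in decreasing order. By (3),
$$\frac{p_j}{1-p_j}=\sum_i\frac{(\varphi_i^\top m_j)^2}{\alpha_i+\beta_i},\qquad\beta_i=\frac{s_k(\alpha_{-i})}{s_{k-1}(\alpha_{-i})}.$$
By Cauchy–Schwarz, the left side of (7) is at most $\|M'^\top y\|^2+\sum_i\beta_i(\varphi_i^\top y)^2$. If $d\ge1$, then (2) gives $\beta_i\le\tau_h(M')/d\le\|Z'\|_F^2/d$, as required.

If $d=0$, then (2) gives $\beta_i\le\tau_k(M')+\max\{\alpha_k-\alpha_i,0\}$. Let $\gamma_i$ be the squared length of the projection of $\varphi_i$ onto $\operatorname{span}(u_1,\dots,u_k)$. This span contains $y$, so $(\varphi_i^\top y)^2\le\gamma_i\|y\|^2$. Since $\sum_i\gamma_i=k$,
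$$\|Z'\|_F^2=\sum_i\alpha_i(1-\gamma_i)\ge\tau_k(M')+\sum_{i>k}(\alpha_k-\alpha_i)\gamma_i .$$
Hence $\sum_i\beta_i(\varphi_i^\top y)^2\le\|Z'\|_F^2\|y\|^2$, which proves (7). □

The weights in the next lemma occur only in the analysis.

**Lemma 4.** *Fix $b'\ge1$ non-pilot blocks of group $g$, and put $\theta=b'/t_g$. Let $w_j=1/(\theta p_j)$ if one of these blocks forwards column $j$, and $w_j=0$ otherwise. Let $f_j$ be $\mathcal F$-measurable matrices, indexed by the columns of group $g$ with $\pi_j>0$. Suppose that either all non-pilot blocks of the group were chosen, or $f_j=0$ whenever $t\pi_j>1$. Then*
$$\mathbb E_{\mathcal F}\Big\|\sum_j(w_j-1)f_j\Big\|_F^2\le\frac4{b'}\sum_j\frac{\|f_j\|_F^2}{\pi_j}.$$

*Proof.* Let $\xi_j$ indicate that $j$ lies in a chosen block. Given the partition, $w_j$ has mean $\xi_j/\theta$, so $\mathbb E_{\mathcal F}w_j=1$.

Within a block, the selection indicators have a fixed sum and nonpositive covariances. Their covariance matrix is thus a graph Laplacian, and is at most twice its diagonal. By Lemma 3, the expected covariance of $w$ given the partition is at most $\operatorname{diag}(2/(b'\pi_j))$.

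By (5), $\operatorname{Cov}(\xi/\theta)\preceq\theta^{-2}\min\{\theta,1-\theta\}I$. In the first case this coefficient is at most $t_g/b'^2\le2/(b'\pi_j)$. In the second it is at most $t/b'\le1/(b'\pi_j)$ wherever $f_j\ne0$. Add the two covariances. □

**The cost.** Put $\mu=\tau/(kb)$. For $y\in\mathbb R^m$, define
$$|y|^2=\min\big\{\|e\|^2+\mu\|x\|^2+\mu t\|c\|^2:\ y=y_0+e+Mx+Ac\big\},$$
where $y_0$ lies in the span of the retained columns and $x$ is supported on the forwarded columns. Define $|y|_g$ in the same way, allowing only retained and forwarded columns of group $g$. For a matrix, sum the squared costs of its columns.

These are seminorms induced by quadratic forms, and $|Y|\le|Y|_g\le\|Y\|_F$. In particular, $|Y|_g=\|\Omega_gY\|_F$ for a matrix $\Omega_g$ that depends only on group $g$, and $|YJ|_g\le|Y|_g\|J\|_2$.

The first step shows that columns with large scores are cheap.

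**Lemma 5.** *Fix $h'\in\{h,k\}$, a group $g$, and $0<\eta\le1$. Let $X$ agree with $(t/t_g)V_{h'}$ on the rows $j$ of group $g$ with $t\pi_j\le\eta$, and vanish on all other rows. Then*
$$A_{h'}=MX+\sum_{g'=0}^5Y^\circ_{g'},$$
*where each $Y^\circ_{g'}$ is $\mathcal F$-measurable and $\mathbb E|Y^\circ_{g'}|_{g'}^2\lesssim\tau/(b\eta)$.*

*Proof.* Call $j$ *light* if $t\pi_j\le\eta$, and *heavy* otherwise. Split $V_{h'}=U+\sum_{g'}U_{g'}$, where $U$ holds the light rows and $U_{g'}$ holds the heavy rows of group $g'$.

Let $W=\operatorname{diag}(w)$ be the weights of Lemma 4 for all non-pilot blocks of group $g'$. Since $M=Z+AV^\top$,
$$|MU_{g'}|_{g'}^2\le\mu\|WU_{g'}\|_F^2+\|Z(I-W)U_{g'}\|_F^2+\mu t\|V^\top(I-W)U_{g'}\|_F^2 .$$
Here $b'\ge t/40$. By Lemma 4 and (6), the three expectations are $O(\mu k/\eta)$, $O(\tau/t)$ and $O(\mu k)$.

For the light rows, apply (5) to the indicator of group $g$ and then use (6):
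$$\mathbb E|M(U-X)|_g^2\lesssim\sum_{j\text{ light}}\big(\|z_j\|^2+\mu t\|v_j\|^2\big)\|\bar v_j\|^2\lesssim\frac\tau t+\mu k .$$
Take $Y^\circ_{g'}=MU_{g'}$, adding $M(U-X)$ when $g'=g$. The bounds follow because $\mu k=\tau/b\ge\tau/t$. □

Next, the retained blocks of group $0$ shrink what remains to be represented by a factor of order $b$.

**Lemma 6.** *For $h'\in\{h,k\}$, we can write $A_{h'}=AT+\sum_gY_g$, where $T$ depends only on group $0$, $\|T\|_2\le1$, and $\mathbb E|Y_g|_g^2\lesssim\tau/b$. If $h'=h$, then also $\mathbb E_{\mathcal F}TT^\top\preceq O(1/b)\,I$.*

*Proof.* Apply Lemma 5 with $g=0$ and $\eta=1$. Let $W$ hold the weights of Lemma 4 for the $b$ retained blocks of group $0$. Then $|MWX|_0=0$.

Put $R=(I-W)X$ and $D=V_{h'}^\top R$. The matrix $D$ is symmetric, because $R$ is a diagonal matrix times $V_{h'}$. Let $\Lambda$ be the spectral projector of $D$ for $[-1,1]$, and set
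$$T=V^\top V_{h'}(D\Lambda+I-\Lambda).$$
Then $\|T\|_2\le1$. We have $MR=AV^\top V_{h'}D+ZR$ and $A_{h'}=AV^\top V_{h'}+ZV_{h'}$. Splitting $A_{h'}=A_{h'}\Lambda+A_{h'}(I-\Lambda)$ therefore gives
$$A_{h'}=AT+\Big(MWX+ZR+\sum_gY_g^\circ\Big)\Lambda+ZV_{h'}(I-\Lambda).$$
Since $I-\Lambda\preceq D^2$ and $V_{h'}V_{h'}^\top$ commutes with $Z^\top Z$,
$$\|ZV_{h'}(I-\Lambda)\|_F\le\|ZV_{h'}V_{h'}^\top R\|_F\le\|ZR\|_F .$$
Lemma 4 and (6) give $\mathbb E\|ZR\|_F^2\lesssim\tau/b$. Take $Y_g=Y_g^\circ\Lambda$ for $g\ne0$, and put all other terms except $AT$ into $Y_0$.

If $h'=h$, then $TT^\top\preceq D^2$. For a unit vector $u$, Lemma 4 and (6) give
$$\mathbb E_{\mathcal F}\|Du\|^2\lesssim\frac1b\sum_j\frac{\|v_j\|^2(v_j^\top u)^2}{\pi_j}\lesssim\frac1b.\qquad\square$$

A single pilot can shrink the remainder by any desired factor, at a polynomial price.

**Lemma 7.** *Let $h\ge1$, $g\in\{1,\dots,5\}$ and $0<\eta\le1$. We can write $A=AT+\sum_{g'}Y_{g'}$ so that:*

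*(a) $T$ depends only on group $g$, $0\preceq T\preceq I$, and $\mathbb E_{\mathcal F}T\preceq O(\eta)\,I$;*

*(b) $Y_{g'}$ depends only on groups $g$ and $g'$;*

*(c) $\mathbb E|Y_g|_g^2\lesssim\tau/\eta^3$, and $\mathbb E|Y_{g'}|_{g'}^2\lesssim\tau/(b\eta^2)$ for $g'\ne g$.*

*Proof.* Apply Lemma 5 with $h'=h$. Let $M_*,Z_*$ be the columns of $M,Z$ in pilot $g$, and let $V_*,X_*$ be the corresponding rows of $V$ and $t_gX$. Throughout, $u$ is a fixed unit vector.

*Passing to the pilot block.* Let $\xi$ be the indicator of this block. Put $R=\operatorname{diag}(1-t_g\xi_j)X$ and $D_1=V^\top R$. Then $MX=M_*X_*+AD_1+ZR$. On the support of $X$ we have $\|v_j\|^2\le5\eta/t$. Using (5), we get
$$\mathbb E_{\mathcal F}\|X_*u\|^2\lesssim t,\qquad\mathbb E_{\mathcal F}\|D_1u\|^2\lesssim\eta,\qquad\mathbb E_{\mathcal F}\|ZR\|_F^2\lesssim\tau,\qquad\mathbb E_{\mathcal F}\|Z_*\|_F^2\lesssim\frac\tau t.\tag{8}$$

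*Passing to its sample.* Let $K$ be the kernel of the pilot's projection sample. Put $F=V_*^\top K$ and
$$N=M_*-AF=M_*(I-K)+Z_*K.$$
Since $\tau_k(M_*)\le\|Z_*\|_F^2$, we have $\|N\|_F^2\le2\|Z_*\|_F^2$.

Take $\Psi,P$ from Lemma 2(b) with $\beta=t/\eta$, counting its auxiliary randomness as part of group $g$. Put $D_2=(I-P)FX_*$. Because $F^\top(I+\beta FF^\top)^{-1}F\preceq I/\beta$, that lemma and (8) give
$$\mathbb E_{\mathcal F}\|D_2u\|^2\lesssim\eta,\qquad\mathbb E_{\mathcal F}\|N\Psi\|_F^2\lesssim\tau/\eta.\tag{9}$$
Let $D=D_1+D_2$. Using $AP=M_*\Psi-N\Psi$, we obtain
$$A(I-D)=\sum_{g'}Y^\circ_{g'}+ZR+NX_*+(M_*\Psi-N\Psi)FX_* .\tag{10}$$
The columns of $M_*\Psi$ lie in the span of the retained columns of group $g$, so they cost nothing.

*Controlling the multipliers.* Let $\mathcal E$ be the event $\|Z_*\|_F^2\le\tau/(t\eta)$. Given $\mathcal F$, it fails with probability $O(\eta)$. We have $V_*^\top=A^+M_*$ and $(d+1)\sigma_{k+1}^2(M_*)\le\tau_h(M_*)\le\|Z_*\|_F^2$. Thus, on $\mathcal E$,
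$$\|V_*^\top(I-K)\|_2^2\le\frac{\sigma_{k+1}^2(M_*)}{\sigma_h^2}\le\frac{\|Z_*\|_F^2}{\tau}\le\frac1{t\eta}.$$
Moreover, $FX_*=V^\top X-D_1-V_*^\top(I-K)X_*$ and $\|X\|_2\le20$. So (8) yields
$$\mathbb E_{\mathcal F}\big[1_{\mathcal E}\|FX_*u\|^2\big]\lesssim1/\eta.\tag{11}$$

Define
$$G=\eta I+\frac\eta tX_*^\top X_*+\eta^2(FX_*)^\top FX_* .$$
On $\mathcal E$, let $J=((I-D)^\top(I-D)+G)^{-1}(I-D)^\top$. Off $\mathcal E$, let $J=0$. Set $T=I-(I-D)J$, which is symmetric. On $\mathcal E$,
$$u^\top Tu=\min_x\big\{\|u-(I-D)x\|^2+x^\top Gx\big\},$$
and the minimizer is $Ju$.

Testing $x=0$ shows that $0\preceq T\preceq I$ and $J^\top GJ\preceq I$. Both also hold off $\mathcal E$. Testing $x=u$ and using (8), (9) and (11) gives $\mathbb E_{\mathcal F}u^\top Tu\lesssim\eta$. This proves (a).

The inequality $J^\top GJ\preceq I$ gives the deterministic bounds
$$\|J\|_2^2\le1/\eta,\qquad\|X_*J\|_2^2\le t/\eta,\qquad\|FX_*J\|_2^2\le1/\eta^2 .$$
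Multiply (10) on the right by $J$, so that its left side becomes $A(I-T)$. Take $Y_{g'}=Y^\circ_{g'}J$ for $g'\ne g$, and put the remaining terms into $Y_g$. Each $Y^\circ_{g'}J$ has expected squared cost $O(\tau/(b\eta^2))$. The other three terms have expected squared costs $O(\tau/\eta)$, $O(\tau/\eta)$ and $O(\tau/\eta^3)$. This proves (b) and (c). □

We now reuse the five pilots cyclically at finer and finer scales. The price paid by one pilot is offset by the shrinkage obtained from the other four, so no factor depending on $k$ appears.

**Lemma 8.** $\mathbb E|A_k|^2\lesssim\tau/b$.

*Proof.* Lemma 6 with $h'=k$ gives $|A_k|\le|A|+\sum_g|Y_g|_g$. It therefore suffices to bound $\mathbb E|A|^2$ when $h\ge1$.

Let $T_0,Y_{0,g}$ come from Lemma 6 with $h'=h$. For $i\ge1$, let $T_i,Y_{i,g}$ come from Lemma 7, with $\eta=2^{-i}$ and the group $g(i)\in\{1,\dots,5\}$ congruent to $i$ modulo $5$. Repeated substitution gives, for every $q$,
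$$A=\sum_{i=0}^q\sum_{g=0}^5Y_{i,g}T_{i-1}\cdots T_0+AT_q\cdots T_0.\tag{12}$$
The last term has expected squared cost at most $\mathbb E\|AT_q\|_F^2\lesssim2^{-q}\|A\|_F^2$, which tends to zero.

We bound $\mathbb E\|\Omega_gY_{i,g}T_{i-1}\cdots T_0\|_F^2$ by removing factors from the right end. Every factor is a contraction, so it can be removed at no cost. If the last factor $T$ is independent of everything to its left given $\mathcal F$, and $\mathbb E_{\mathcal F}TT^\top\preceq\alpha I$, then removing it gains the factor $\alpha$.

Let $i\ge5$. The factors $T_{i-1},\dots,T_{i-4}$ come from four distinct pilot groups, all different from $g(i)$. Each has $\alpha\lesssim2^{-i}$.

- If $g=g(i)$, then $\Omega_gY_{i,g}$ depends only on group $g(i)$. We gain from $T_0$ and from all four factors. The bound is $O(b^{-1}\cdot2^{-4i}\cdot2^{3i}\tau)$.
- If $g\ne g(i)$, we gain from at least three of the four factors, namely those not from group $g$. The bound is $O(2^{-3i}\cdot2^{2i}\tau/b)$.

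Both bounds are $O(2^{-i}\tau/b)$. The same bound holds for $i=0$ by Lemma 6. It also holds for $1\le i\le4$, where $2^{-i}$ is a constant and only the gain from $T_0$ in the first case is needed.

The square roots of these bounds sum to $O(\sqrt{\tau/b})$. Apply Minkowski's inequality to (12) and let $q\to\infty$. □

*Proof of Theorem 3.* By Lemma 8 and Markov's inequality, the event $|A_k|^2\le\mu t/4$ fails with probability $O(k/t)$. Fix a partition and forwarded columns for which it holds. Take an optimal decomposition
$$A_k=Y_0+E+MX+A\Gamma,\qquad\|E\|_F^2+\mu\|X\|_F^2+\mu t\|\Gamma\|_F^2=|A_k|^2 .$$
Then $\|\Gamma\|_2\le1/2$ and $Q_CY_0=0$. Since $A$ consists of columns of $A_k$,
$$\|Q_CA_k\|_F\le\|E\|_F+\|Q_CMX\|_F+\tfrac12\|Q_CA_k\|_F .$$
The matrix $X$ is supported on the columns of $B$, and $C$ contains a $(b+1)k$-volume sample of $B$. Over this last sample, Lemma 1 gives $\mathbb E\|Q_CMX\|_F^2\le\mu\|X\|_F^2$. Hence $\mathbb E\|Q_CA_k\|_F^2\le8|A_k|^2$.

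By (1), Lemma 8 and Markov's inequality, $\Pr[\rho>1+\varepsilon]\lesssim k/t+1/(\varepsilon b)$. Finally, $b\ge r/(10k)$. □

### 4.3 Discussion

Four comments help to interpret the theorems.

**(1)** For $t\ge2r$, Theorems 1 and 2 determine the optimal fixed-partition ratio up to a constant. They do so in expectation and, among exact schemes, at confidence $9/10$. For $r=2k$ and $l\ge2k$, the unsquared factor $\sqrt{kl}$ of Pi *et al.* can be lowered to order $\sqrt l$ and no further.

**(2)** If $t\ge20c_0k$, Theorem 3 gives $\rho\le1+20c_0k/r$ with probability $9/10$. The order is optimal. As $n\to\infty$ with $k,r$ fixed, there are matrices on which every set of $r$ columns has ratio at least $1+k/r-o(1)$ [Guruswami and Sinop, 2012, Lemma 6.2].

**(3)** The second bound in Theorem 1 uses the absence of weights and indices. The bound $(k+1)/2$ does not, and it survives unlimited side information. For large $k$, such information therefore cannot replace the shuffle when each block contributes at most $k$ columns.

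**(4)** Theorem 3 is a bound in probability, and it is informative only when $t/k$ is large. We do not prove an expectation bound for the shuffled scheme, and we leave the ranges $t=O(k)$ and $r<8k$ open. All our results concern the Frobenius norm.

## 5 Evaluation on an Explicit Example

In place of numerical experiments, we evaluate the original selection rule on a matrix for which shuffling does not suffice.

**Proposition 1.** *Let $k$ divide $n$, $m\ge2k$, $N=\lceil t\ln(10kt)\rceil$, and $n\ge2kN$. Run the method of Pi et al. with truncated SVD, a uniformly random partition, and no adaptive sampling. There is a matrix on which, with probability at least $9/10$ and for every $r$,*
$$\rho\ge\frac{n}{20kN}=\Omega\Big(\frac{l}{k\ln(10kt)}\Big).$$

*Proof.* For each $i\le k$, take $N$ *marked* columns $3e_i+\delta e_{k+i}$ and $n/k-N$ *plain* columns $e_i$. Then $0<\tau\le kN\delta^2$. With probability at least $1-kt(1-1/t)^N\ge9/10$, every block contains a marked column for every $i$.

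The ID in their method has coefficients of magnitude at most $2$. For small enough $\delta$, it selects only marked columns from such a block. Otherwise, along a sequence $\delta\to0$, we could fix the block and the selected indices and take a limit of the coefficient matrices. The limit would be an ID of the rank-$k$ block at $\delta=0$. It would use exactly one column for each $i$, and a plain one would require the coefficient $3$, a contradiction.

Thus $B$ contains only marked columns. Each of the at least $n/2$ plain columns has squared distance at least $\delta^2/(9+\delta^2)\ge\delta^2/10$ from their span. □

## 6 Conclusion

On a fixed partition with $t\ge2r$, schemes that forward $k$ unweighted columns per block have optimal expected ratio $\Theta(k+k(l-k+1)/(r-k+1))$. A random partition, together with new selection and ensemble rules, reaches the centralized order $1+O(k/r)$ with probability $9/10$ when $8k\le r\le kt$ and $t/k$ is large. In this regime incoherence is unnecessary, but a fixed partition has an unavoidable cost.

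## References

[Altschuler *et al.*, 2016] J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh, and M. Zadimoghaddam. Greedy column subset selection: New bounds and distributed algorithms. In *ICML*, 2016.

[Anari *et al.*, 2016] N. Anari, S. Oveis Gharan, and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. In *COLT*, 2016.

[Belhadji *et al.*, 2020] A. Belhadji, R. Bardenet, and P. Chainais. A determinantal point process for column subset selection. *JMLR*, 21, 2020.

[Borcea *et al.*, 2009] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22:521–567, 2009.

[Boutsidis *et al.*, 2011] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near optimal column-based matrix reconstruction. In *FOCS*, 2011.

[Boutsidis *et al.*, 2016] C. Boutsidis, D. P. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. In *STOC*, 2016.

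[Cohen *et al.*, 2015a] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. In *STOC*, 2015.

[Cohen *et al.*, 2015b] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[Cohen *et al.*, 2017] M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

[Dereziński and Warmuth, 2018] M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 19, 2018.

[Dereziński *et al.*, 2020] M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.

[Deshpande *et al.*, 2006] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

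[Epperly, 2025] E. N. Epperly. Adaptive randomized pivoting and volume sampling. arXiv:2510.02513, 2025.

[Farahat *et al.*, 2013] A. K. Farahat, A. Elgohary, A. Ghodsi, and M. S. Kamel. Greedy column subset selection for large-scale data sets. arXiv:1312.6838, 2013.

[Guruswami and Sinop, 2012] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

[Kulesza and Taskar, 2011] A. Kulesza and B. Taskar. k-DPPs: Fixed-size determinantal point processes. In *ICML*, 2011.

[Lyons, 2014] R. Lyons. Determinantal probability: Basic properties and conjectures. In *Proc. ICM*, 2014. arXiv:1406.2707.

[Mackey *et al.*, 2011] L. Mackey, A. Talwalkar, and M. I. Jordan. Divide-and-conquer matrix factorization. In *NIPS*, 2011.

[Mirrokni and Zadimoghaddam, 2015] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In *STOC*, 2015.

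[Mutný *et al.*, 2020] M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In *AISTATS*, 2020.

[Pi *et al.*, 2013] Y. Pi, H. Peng, S. Zhou, and Z. Zhang. A scalable approach to column-based low-rank matrix approximation. In *IJCAI*, 2013.
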